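# How large can a tolerance region be under moderate misspecification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow parametric model sits inside a wide one with $q$ extra parameters, which lie within $O(1/\sqrt n)$ of their null values. Hjort showed that narrow estimation beats wide estimation, for all estimands sensitive to the departure, in a unit ball of standardised departures. We determine how far other estimators can enlarge this tolerance region, for squared error in the normal limit experiment.

(i) How small can its complement be? For $q=1$ it can have arbitrarily small length $h$, and the largest saving then available at the narrow model is $\exp(-4\pi^2/h^2)$, up to powers of $h$. For $q\ge2$ it always has infinite volume, and its smallest possible exponent of volume growth is exactly $q-2$. Procedures that may depend on the estimand obey an exact integral test, and a single fitted model comes within logarithmic factors.

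(ii) Which regions without holes can a single fitted model tolerate? A closed set that is star-shaped about the narrow model is tolerable if and only if the directions of its rays lie in an open half-space. On a compact convex set of circumradius $r$, the best uniform saving is asymptotic to $\pi^2/r^2$ as $r$ grows, for fixed $q$.

**Key words:** *band-limited function, compromise estimator, exceptional set, focused estimation, local misspecification, tolerance radius.*

## 1. Introduction and motivating examples

Hjort (1993) found that a narrow model has a tolerance radius which does not depend on the estimand. Inside it, the narrow estimator is more precise than the wide one. He also enlarged the radius with compromise estimators, reporting about 1.40 in place of 1 for an empirical Bayes rule. Since the wide estimator is admissible, no competitor can win everywhere. We ask how close to everywhere a competitor can come.

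**Example A.** Lifetimes are modelled as exponential but may be Weibull with shape $\gamma$. The exponential fit wins when $|\gamma-1|<0.78/\sqrt n$ and loses on two half-lines. Can the losses be confined to a short interval, and how much can then be gained elsewhere?

**Example B.** A linear regression may have both a quadratic term and a trend in the variance. The all-estimand tolerance region of the simple fit is an ellipse. Can some method win for all estimands outside a set of finite area?

**Example C.** Three equally large normal samples with a common variance are assumed to have equal means. One suspects that one group, of unknown identity, has a higher mean than the other two. Can one set of fitted means beat the sample means for every contrast, under all departures of this kind?

Section 2 sets up the limit problem. Section 3 treats one departure parameter and finds the sharp exponential price of a short losing set. Section 4 uses that result to find the minimal volume growth of the losing set in higher dimensions. Section 5 treats star-shaped and convex regions. Section 6 discusses the scope of the results, and Section 7 returns to the examples.

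For restricted least squares, the all-estimand comparison goes back to Toro-Vizcarrondo and Wallace (1968). Claeskens and Hjort (2026, Section 3.1) review tolerance radii and strips. Admissibility of the usual estimator of a normal mean is due to Blyth (1951) and Hodges and Lehmann (1951). Improvement near infinity is studied by Brown (1980), and the mere existence of a rule with a short losing interval is unsurprising in view of Brown (1971).

Efron and Morris (1971), Bickel (1983, 1984) and Armstrong, Kline and Sun (2025) control the *height* of the excess risk of a compromise estimator. Our concern is the *measure and shape of the set* on which there is an excess. We know of no earlier sharp bounds for that problem. Tools borrowed from Fourier analysis and from bounded-mean estimation are credited where they enter.

## 2. Large-sample framework

Let the data have density $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$ with $\delta\in\mathbb R^q$, under the regularity conditions of Hjort (1993). Partition the information matrix at the null point into blocks $J_{ij}$, and put
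$$Q=(J_{22}-J_{21}J_{11}^{-1}J_{12})^{-1},\qquad a=Q^{-1/2}\delta .$$
Then $Z_n=\widehat Q^{-1/2}\sqrt n(\widehat\gamma-\gamma_0)$ tends in distribution to $Z\sim\mathcal N_q(a,I)$.

For a smooth estimand $\mu(\theta,\gamma)$, let $\omega=J_{21}J_{11}^{-1}\partial\mu/\partial\theta-\partial\mu/\partial\gamma$. Narrow and wide estimation are asymptotically equivalent when $\omega=0$, so we consider only estimands with $\omega\ne0$. Write $Q^{1/2}\omega=\sigma u$ with $\sigma>0$ and $|u|=1$. For almost everywhere continuous $t_u$, the estimator $\widehat\mu_{\rm narr}-\sigma t_u(Z_n)/\sqrt n$ has a limit distribution with mean squared error
$$\tau_0^2+\sigma^2R_u(a),\qquad R_u(a)={\rm E}_a\{t_u(Z)-u^\top a\}^2 ,$$
where $\tau_0^2$ does not depend on $t_u$. See Hjort (1993, Section 5) and Hjort and Claeskens (2003). The wide estimator has $t_u(z)=u^\top z$ and $R_u\equiv1$. All our theorems concern this limit problem.

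A *procedure* is any family $(t_u)$ of measurable functions, so it may be focused on the estimand. It is a *single fit* if $t_u=u^\top\widehat a$ for one vector rule $\widehat a(z)$. This corresponds to inserting the same values
$$\gamma^*=\gamma_0+\widehat Q^{1/2}\widehat a(Z_n)/\sqrt n,\qquad \theta^*=\widehat\theta_{\rm narr}-\widehat J_{11}^{-1}\widehat J_{12}(\gamma^*-\gamma_0)$$
into every estimand. The *tolerance region* and the *exceptional set* of a procedure are
$$\mathcal T=\{a: R_u(a)<1\text{ for all unit }u\},\qquad \mathcal E=\mathbb R^q\setminus\mathcal T .$$
The narrow fit has $\mathcal T=\{|a|<1\}$. Should $\mathcal E$ fail to be measurable, our lower bounds apply to every measurable set containing it.

Write $t_u(z)=u^\top z+\psi_u(z)$, $b_u(a)={\rm E}_a\psi_u$ and $v_u(a)={\rm E}_a\psi_u^2$. Differentiating under the integral gives
$$R_u=1+2\,\partial_ub_u+v_u,\qquad v_u\ge b_u^2. \tag{2.1}$$
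This holds in the interior of any segment parallel to $u$ with finite risk at its endpoints, and $b_u$ is continuous on the closed segment. It also holds for randomised rules.

Below, $|\cdot|$ applied to a set is Lebesgue measure, and $\phi$ is the standard normal density. Positive constants $c,C$ may change from line to line and depend only on $q$ unless otherwise indicated.

Two elementary tools will be needed. First, let $P$ be an orthogonal projection of rank $k$ and let $p$ lie in its range. Completing the square gives
$$2^{k/2}e^{(|\xi|^2+|P\xi|^2)/2}\,{\rm E}_a\,e^{i\xi^\top(Z+PZ-p)-|PZ-p|^2/2}=e^{i\xi^\top a-|Pa-p|^2/4}. \tag{2.2}$$

Second, we use the extremal function of Logan (1983),
$$L(x)=\int_0^1\sin(\pi s)\cos(sx)\,ds=\frac{\pi(1+\cos x)}{\pi^2-x^2};$$
see also Gorbachev, Ivanov and Tikhonov (2019). For $0<\eta\le1$ define
$$A(s)=s^{-1}\sin(\pi s)\cos(\eta s),\qquad S(x)=\int_0^1A(s)\sin(sx)\,ds .$$
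Then $S'(x)=\frac12\{L(x-\eta)+L(x+\eta)\}$. Hence $|S'|\le1$, and
$$S'(x)\le-\frac{\pi(1+\cos x\cos\eta)}{4x^2}\le-\frac{\eta^2}{3x^2}\qquad\text{for }|x|\ge\pi+\eta. \tag{2.3}$$
For $\lambda\ge0$, both the supremum and the variation of $A(s)e^{\lambda s^2}$ on $[0,1]$ are at most $Ce^\lambda$. Integration by parts therefore gives
$$\Bigl|\int_0^1A(s)e^{\lambda s^2}\sin(sx)\,ds\Bigr|\le \frac{Ce^\lambda}{1+|x|}. \tag{2.4}$$

## 3. Solution for one departure parameter

Let $q=1$ and drop the subscript $u$.

**Theorem 1.** *Let $0<h\le1$.*

*(i) If an estimator, possibly randomised, has $|\{a:R(a)>1\}|\le h$, then*
$$\sup_a|R(a)-1|+\sup_a v(a)\le Ch^{-22}e^{-4\pi^2/h^2}.$$

*(ii) For every $a_0$ there is a smooth estimator with*
$$R(a)\le1-\frac{c\,h^{10}e^{-4\pi^2/h^2}}{(a-a_0)^2}\qquad\text{whenever }|a-a_0|\ge h/2 .$$

Taking $a_0=2$ keeps Hjort's interval inside the tolerance region and shows that, as $h\to0$,
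$$\log\sup\{1-R(0):|\mathcal E|\le h\}=-4\pi^2/h^2+O(\log(1/h)).$$
Part (i) allows the losing set to be scattered arbitrarily. At this level of precision, scattering does not help.

**Proof of (ii):** By translation we may take $a_0=0$. Put $\eta=h^2$ and $\Omega=2(\pi+\eta)/h$, so that $\Omega^2=4\pi^2/h^2+O(1)$. Let
$$\psi(z)=\varepsilon\int_0^1A(s)e^{s^2\Omega^2/2}\sin(s\Omega z)\,ds .$$
Then $b(a)=\varepsilon S(\Omega a)$, and (2.4) gives $v(a)\le C\varepsilon^2e^{\Omega^2}/(1+a^2)$. For $|a|\ge h/2$, (2.1) and (2.3) yield
$$R(a)-1\le a^{-2}\{-2\varepsilon\eta^2/(3\Omega)+C\varepsilon^2e^{\Omega^2}\}.$$
Choose $\varepsilon=c\eta^2\Omega^{-1}e^{-\Omega^2}$ with $c$ small. ∎

**Proof of (i):** The plan is to find two lattices on which $b'\le0$, and to recover $b'$ from its values there. The recovery is an approximate form of the two-lattice sampling of Kohlenberg (1953).

*Step 1: two lattices.* Let $D=\{R>1\}$, $\ell=h+h^3$ and $\Omega=2\pi/\ell$. Then $\Omega\ge\pi$ and $\Omega^2\ge4\pi^2/h^2-8\pi^2$. The image of $D$ in $\mathbb R/\ell\mathbb Z$ omits a set of measure at least $h^3$, and that set contains two points at circular distance at least $h^3/3$. So there are lattices $x_1+\ell\mathbb Z$ and $x_2+\ell\mathbb Z$, both missing $D$, with
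$$|e^{i\Omega x_1}-e^{i\Omega x_2}|\ge\tfrac23h^2. \tag{3.1}$$

*Step 2: bounds on the bias.* At lattice points $\sqrt v\le\sqrt R+1\le2$. The function $e^{a^2/2}v(a)$ is a Laplace transform of a positive measure, hence log-convex. Thus $v(a)$ is at most $e^{\ell^2/8}<2$ times its larger value at the two neighbouring points of the first lattice. In particular $v$ is bounded, $b$ is entire, and (2.1) holds everywhere.

Put $B=\sup_{\mathbb R}|b'|$, which is finite. Outside $D$ we have
$$b^2\le v\le-2b'. \tag{3.2}$$
It follows that $v\le4B$ and $|R-1|\le6B$ everywhere, so it suffices to bound $B$. Cauchy–Schwarz, applied to the integral defining $b'$, gives
$$|b'(x+iy)|\le2\sqrt{B(1+y^2)}\;e^{y^2/2}. \tag{3.3}$$

The positive part of $b'$ vanishes outside $D$, so its integral is at most $hB$. Since $b$ is bounded, $b'$ is integrable and $b$ has limits at $\pm\infty$. By (3.2), $b^2$ is integrable outside a set of finite measure, so both limits are zero. Therefore
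$$\int b'=0,\qquad\int|b'|\le2hB. \tag{3.4}$$

*Step 3: localisation.* We may assume $B\ge e^{-\Omega^2}$, since otherwise we are done. Then (3.3) gives $|b'(x\pm i)|\le Be^{\Omega^2}$. By the three-lines theorem, $|b'(x+iy)|\le Be^{\Omega^2|y|}$ for $|y|\le1$. Cauchy's estimate on circles of radius $\Omega^{-2}$ now gives $|b''|\le e\Omega^2B$ on the real line.

Put $\eta=h^2/12$ and $F=\{|b'|\ge\eta B\}$. Within distance $\eta/(2e\Omega^2)$ of $F$ we have $|b'|\ge\eta B/2$. By (3.4), a 1-separated subset of $F$ has at most $4eh\Omega^2/\eta^2\le Ch^{-5}$ points. The set $U$ of points within distance $\Omega/\sqrt\eta$ of $F$ is thus bounded, with $|U|\le Ch^{-7}$.

Let $\chi(x)=\Pr(x+\Omega X\in U)$ for standard normal $X$, and put $f=\chi b'$. Chebyshev's inequality gives $\chi\ge1-\eta$ on $F$, so $(1-\chi)|b'|\le\eta B$ everywhere. Using (3.4) and $b'\le0$ outside $D$, we obtain
$$\sup|f|\ge\tfrac{11}{12}B,\qquad \int f=-\int(1-\chi)b'\ge-\eta hB. \tag{3.5}$$

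The function $f$ is entire and has Gaussian decay in horizontal strips. Moreover $|\chi(x\pm i\Omega)|\le e^{1/2}\chi(x)$ and $\int\chi=|U|$. In $\widehat f(\xi)=\int f(x)e^{-i\xi x}dx$, shift the contour to imaginary part $-\Omega\,{\rm sign}\,\xi$. By (3.3),
$$|\widehat f(\xi)|\le\Delta\,e^{-\Omega(|\xi|-\Omega)},\qquad\text{where }\Delta=Ch^{-8}\sqrt B\,e^{-\Omega^2/2}. \tag{3.6}$$

*Step 4: sampling.* Poisson summation gives, for $j=1,2$,
$$T_j(\xi):=\ell\sum_kf(x_j+k\ell)e^{-i\xi(x_j+k\ell)}=\sum_m\widehat f(\xi+m\Omega)e^{im\Omega x_j}.$$
Since $f\le0$ on both lattices, (3.5) and (3.6) imply
$$|T_j(\xi)|\le-T_j(0)\le\eta hB+C\Delta .$$
For $0\le\xi\le\Omega$, the terms with $m\ne0,-1$ total at most $C\Delta$ in absolute value. Hence
$$|\widehat f(\xi)+\widehat f(\xi-\Omega)e^{-i\Omega x_j}|\le\eta hB+C\Delta,\qquad j=1,2 .$$
By (3.1), these two inequalities give $|\widehat f|\le3h^{-2}(\eta hB+C\Delta)$ on $[-\Omega,\Omega]$. Fourier inversion, with (3.6) for the remaining frequencies and $\Omega/\pi\le2/h$, now yields
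$$\tfrac{11}{12}B\le\sup|f|\le6\eta h^{-2}B+Ch^{-3}\Delta=\tfrac12B+Ch^{-3}\Delta .$$
Thus $\sqrt B\le Ch^{-11}e^{-\Omega^2/2}$, as required. ∎

## 4. Departures in several directions

Now let $q\ge2$. Admissibility forces $\mathcal E$ to meet every line. One might therefore expect its volume in a ball of radius $r$ to grow at least like $r^{q-1}$, as that of a slab does. The correct exponent is one less.

### 4A. An exact integral test

**Theorem 2.** *Let $w$ be positive, bounded and non-increasing on $(0,\infty)$, with $r^{1/2}w(r)$ non-decreasing. There is a procedure with*
$$\int_{\mathcal E}|a|^{2-q}w(|a|)\,da<\infty$$
*if and only if $\int_1^\infty w(r)\,dr/r<\infty$. One procedure serves for all such $w$, and it satisfies*
$$\mathcal E\subset\{a:\min_j|a_j|<C/(1+|a|)\}. \tag{4.1}$$

The choice $w=1$ shows that every procedure has $\int_{\mathcal E}|a|^{2-q}da=\infty$. In particular $|\mathcal E|=\infty$, and
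$$\limsup_{r\to\infty}\frac{\log|\mathcal E\cap\{|a|\le r\}|}{\log r}\ge q-2. \tag{4.2}$$
Within radius $r$, the thin cross (4.1) has volume $O(r^{q-2})$ for $q\ge3$ and $O(\log r)$ for $q=2$. Translating the procedure far along $(1,\dots,1)$ moves the cross away from any given bounded set, such as Hjort's ball.

**Proof of necessity:** We may assume that $\mathcal T$ is non-empty. Then no $\psi_u$ vanishes almost everywhere. Since $\phi(z-p)\ge ce^{-|z|^2-|p|^2}$, there are constants $c_u>0$ with $v_u(p)\ge c_ue^{-|p|^2}$ for all $p$.

Fix $u$ and let $P$ be the projection onto $u^\perp$. For $p\in u^\perp$, let $h_u(p)$ be the length of $\mathcal E$ on the line $\{p+tu\}$. On that line $u^\top Z\sim\mathcal N(t,1)$, while $PZ$ is independent of $u^\top Z$ and has a law free of $t$. So $t_u$ is a randomised estimator of $t$. If $h_u(p)\le h\le1$, Theorem 1(i) gives $c_ue^{-|p|^2}\le Ce^{-1/h^2}$. Hence $h_u(p)\ge c_u'/(1+|p|)$ for some $c_u'>0$.

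Suppose that $\int_1^\infty w(r)\,dr/r=\infty$. Then for every $u$,
$$\int_{\mathcal E}|Pa|^{2-q}w(|Pa|)\,da=\int_{u^\perp}|p|^{2-q}w(|p|)h_u(p)\,dp=\infty .$$
Average over $u$ on the sphere. We have $|Pa|=|a|\sin\vartheta$, where the angle $\vartheta$ has density proportional to $\sin^{q-2}\vartheta$. Also $w(|a|\sin\vartheta)\le w(|a|)(\sin\vartheta)^{-1/2}$. The average of the integrand on the left is therefore at most $C|a|^{2-q}w(|a|)$, and Tonelli's theorem finishes the argument. ∎

**Proof of sufficiency:** The set in (4.1) has surface measure $O(r^{q-3})$ on the sphere of large radius $r$. So it is enough to achieve (4.1). All constants below are independent of $u$.

Fix $u$, let $P$ be as above, and take $\eta=1$ in the definition of $S$. For $p\in u^\perp$ put $\Omega_p=(1+|p|^2/100)^{1/2}$. In (2.2) set $\xi=s\Omega_pe_j$, with $e_j$ the $j$th coordinate vector, take imaginary parts, and integrate against $A(s)\,ds$. This produces functions $\zeta_{j,p}$ with
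$${\rm E}_a\zeta_{j,p}=S(\Omega_pa_j)e^{-|y-p|^2/4},\qquad y=Pa .$$
By (2.4),
$$|\zeta_{j,p}(z)|\le\frac{Ce^{\Omega_p^2-|Pz-p|^2/2}}{1+|z_j+(Pz-p)_j|}\le\frac{Ce^{\Omega_p^2-|Pz-p|^2/4}}{1+|z_j|}.$$
Write $Z=a+X$. We have $\frac12|PZ-p|^2+\frac14|X|^2\ge\frac16|y-p|^2$ and $1+|a_j|\le(1+|Z_j|)(1+|X|)$. Consequently
$$({\rm E}_a\zeta_{j,p}^2)^{1/2}\le Ce^{\Omega_p^2-|y-p|^2/12}/(1+|a_j|).$$

Define $\zeta_j=\int_{u^\perp}e^{-|p|^2/20}\zeta_{j,p}\,dp$. Minkowski's inequality and Gaussian integration give
$${\rm E}_a\zeta_j^2\le\frac{Ce^{-2|y|^2/37}}{1+a_j^2},\qquad \partial_u{\rm E}_a\zeta_j=c\,u_je^{-|y|^2/24}\,{\rm E}\{\Omega_WS'(\Omega_Wa_j)\}, \tag{4.3}$$
where $W$ is normal on $u^\perp$ with mean $\frac56y$ and covariance $\frac53I$.

We claim that, for a sufficiently large $C_0$,
$${\rm E}\{\Omega_WS'(\Omega_Wa_j)\}\le-\frac{c}{(1+|y|)a_j^2}\qquad\text{if }|a_j|\ge\min\Bigl\{5,\frac{C_0}{1+|y|}\Bigr\}. \tag{4.4}$$
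If $|a_j|\ge5$, then (2.3) applies for every $W$, and ${\rm E}\,\Omega_W^{-1}\ge c/(1+|y|)$. Otherwise $1+|y|>C_0/5$, and (2.3) applies whenever $|W|\ge|y|/2$. That event contributes at most $-c/\{(1+|y|)a_j^2\}$. Its complement contributes at most $C(1+|y|)e^{-c|y|^2}$, which is negligible in comparison when $C_0$ is large. This proves (4.4).

Let $\lambda_j={\rm sign}(u_j)(|u_j|-1/(2\sqrt q))_+$. These numbers are not all zero, and $\lambda_ju_j\ge\lambda_j^2$. Set $\psi_u=\varepsilon\sum_j\lambda_j\zeta_j$.

If $\lambda_j\ne0$, the identity $a_j=u_j\,u^\top a+y_j$ shows that $|a|\le C(|a_j|+|y|)$. So the condition in (4.4) holds for every such $j$ when $a$ lies outside the set in (4.1), provided the constant there is large enough. For such $a$, (2.1), (4.3) and (4.4) give
$$R_u(a)-1\le\sum_j\frac{\lambda_j^2}{a_j^2}\Bigl\{-\frac{c\,\varepsilon e^{-|y|^2/24}}{1+|y|}+C\varepsilon^2e^{-2|y|^2/37}\Bigr\}.$$
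Since $2/37>1/24$, one small $\varepsilon$ makes this negative for all $y$ and $u$. ∎

### 4B. A single fit attains the same exponent

The preceding procedure treats each estimand separately. A single fit is more constrained, because one vector field must work in all directions at once. It can nevertheless attain equality in (4.2).

**Theorem 3.** *There is a bounded continuous $\psi:\mathbb R^q\to\mathbb R^q$ with the following property. Let $\widehat a_0$ be any rule for which $\widehat a_0(z)-z$ is bounded and has bounded support, and let $\varepsilon>0$. Then, outside a bounded set, the exceptional set of the single fit $\widehat a_0+\varepsilon\psi$ is contained in*
$$\{a:\min_j|a_j|<(\log|a|)^3/|a|\}.$$

Pre-test rules choosing between narrow and wide by the size of $|z|$ qualify as $\widehat a_0$. As $\varepsilon\to0$, the risks converge to those of $\widehat a_0$, uniformly in $a$ and $u$. A thin exceptional set at infinity is thus compatible with large savings near the narrow model.

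**Proof:** We arrange that ${\rm E}_a\psi=-\nabla V(a)$, where $V$ is convex away from the coordinate hyperplanes and decays almost as fast as a Gaussian. By (2.1), the rule $z+\varepsilon\psi(z)$ then has
$$R_u(a)-1\le-2\varepsilon\,u^\top\nabla^2V(a)\,u+\varepsilon^2{\rm E}_a|\psi|^2. \tag{4.5}$$

*Step 1: narrow kernels that can be deconvolved.* Following Ingham (1934), let
$$k(x)=\prod_{n\ge1}\Bigl(\frac{\sin\alpha_nx}{\alpha_nx}\Bigr)^2,\qquad \alpha_n\propto\frac1{n\log^{4/3}(n+1)},\quad 2\sum_n\alpha_n=1 .$$
This is the characteristic function of a symmetric variable bounded by 1, so $k\ge\frac12$ on $[-1,1]$. For large $|x|$, at least $c|x|/\log^{4/3}|x|$ indices have $\alpha_n|x|\ge e$. Hence $0\le k(x)\le Ce^{-c\rho(|x|)}$, where $\rho(t)=t/\log^{4/3}(9+t)$ is increasing.

For $\Omega\ge1$, let $K_\Omega$ be the probability density proportional to $e^{-|x|^2/4}\prod_jk(\Omega x_j)$. Then
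$$K_\Omega(x)\le C\Omega^qe^{-c\rho(\Omega|x|)-|x|^2/4},\qquad\int|x|K_\Omega(x)\,dx\le C/\Omega. \tag{4.6}$$
The product $\prod_jk(\Omega x_j)$ is an average of functions $e^{i\xi^\top x}$ with $|\xi|^2\le q\Omega^2$. So (2.2), with $P=I$ and $p=0$, gives a real function $H_\Omega$ such that
$$\phi*H_\Omega=K_\Omega,\qquad|H_\Omega|\le C\Omega^qe^{q\Omega^2}\phi. \tag{4.7}$$

*Step 2: the rule.* Put
$$\nu(x)=\sum_j\{|x_j|+\log(1+|x_j|)\},\qquad W_r=\tfrac12(r-\nu)_+^2 .$$
The function $\nu$ is Lipschitz, and $|x|\le\nu(x)\le2\sqrt q\,|x|$. With $\delta_0$ the Dirac measure, the distributional Hessian of $W_r$ satisfies
$$\begin{aligned}\nabla^2W_r&=1\{\nu<r\}\nabla\nu\nabla\nu^\top+(r-\nu)_+\,{\rm diag}\{(1+|x_j|)^{-2}-4\delta_0(x_j)\}\\&\succeq(r-\nu)_+\Bigl\{(1+r)^{-2}-4\sum_j\delta_0(x_j)\Bigr\}I .\end{aligned} \tag{4.8}$$

Let $\Omega(r)=r/\log^{5/3}r$ and $G(r)=10q\,\Omega(r)^2$. Choose $r_0$ so large that on $[r_0,\infty)$ the function $\Omega$ is increasing with $1\le\Omega(r)\le r$, and $G$ is convex with $G'\ge1$. Note that $G'(r)\le Cr/\log^{10/3}r$, so $G'=o(\Omega)$ and $G'^2=o(G)$. Define
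$$\psi=-\int_{r_0}^\infty e^{-G(r)}H_{\Omega(r)}*\nabla W_r\,dr,\qquad V=\int_{r_0}^\infty e^{-G(r)}K_{\Omega(r)}*W_r\,dr .$$
By (4.7), $\psi$ is bounded and continuous, and ${\rm E}_a\psi=-\nabla V(a)$.

Now fix $a$ with $m=\nu(a)$ large and $d=\min_j|a_j|\ge(\log|a|)^3/|a|$. We estimate the two terms in the lower bound (4.8), and then the last term of (4.5).

*Step 3: the gain from convexity.* For $r\ge m$, (4.6) gives
$$\{K_{\Omega(r)}*(r-\nu)_+\}(a)\ge r-m-C_1/\Omega(m).$$
Keep only those $r$ with $2C_1\le(r-m)\Omega(m)\le3C_1$. For them $G(r)=G(m)+o(1)$. The positive term of (4.8) therefore contributes at least $cm^{-4}e^{-G(m)}I$ to $\nabla^2V(a)$.

*Step 4: the loss from the hyperplanes.* The negative term of (4.8) is a measure of mass at most $Cr^q$. Its support is at distance at least $\max\{d,c(m-r)\}$ from $a$. By (4.6), its total contribution is at most
$$C\int_{r_0}^\infty r^{2q}\exp\bigl\{-G(r)-c\rho(\Omega(r)d)-c\rho(\Omega(r)(m-r)_+)-c(m-r)_+^2\bigr\}\,dr .$$
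The range $r\le m/2$ gives $O(e^{-cm^2})$. For $m/2\le r\le m$,
$$\rho(\Omega(r)(m-r))\ge\frac{c\,m(m-r)}{\log^3m},\qquad G(m)-G(r)\le\frac{Cm(m-r)}{\log^{10/3}m},$$
so $-G(r)-c\rho(\Omega(r)(m-r))\le-G(m)$ when $m$ is large. Next, $\int_m^\infty r^{2q}e^{-G(r)}dr\le Cm^{2q}e^{-G(m)}$. Finally, $\Omega(r)d\ge c\log^{4/3}m$ for all $r\ge m/2$. The loss is thus at most
$$Ce^{-cm^2}+Cm^{2q+1}e^{-G(m)}\exp\{-c(\log m/\log\log m)^{4/3}\}.$$
As $G(m)=o(m^2)$, this is $o(m^{-4}e^{-G(m)})$. We conclude that $\nabla^2V(a)\succeq cm^{-4}e^{-G(m)}I$.

*Step 5: the second moment.* Let $X\sim\mathcal N_q(0,I)$. By (4.7),
$$|H_{\Omega(r)}*\nabla W_r(z)|\le Cr^{q+1}e^{G(r)/10}\Pr\{\nu(z+X)<r\}.$$
Under $z\sim\mathcal N_q(a,I)$, the root mean square of the last factor is at most $\Pr\{\nu(a+\sqrt2X)<r\}^{1/2}\le Ce^{-c(m-r)_+^2}$. Use Minkowski's inequality, the integrability of $r^{q+1}e^{-G(r)/10}$, and $G(r)\ge G(m)-G'(m)(m-r)_+$. This gives
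$$({\rm E}_a|\psi|^2)^{1/2}\le C\sup_{r\ge r_0}e^{-0.8G(r)-c(m-r)_+^2}\le Ce^{-0.8G(m)+CG'(m)^2}.$$
So ${\rm E}_a|\psi|^2\le Ce^{-3G(m)/2}$ for large $m$.

It remains to include $\widehat a_0(z)-z$. Its second moment and the derivatives of its mean are $O(e^{-cm^2})$, with constants depending on $\widehat a_0$. Hence, uniformly in $u$,
$$R_u(a)-1\le-c\,\varepsilon m^{-4}e^{-G(m)}+C\varepsilon^2e^{-3G(m)/2}+O(e^{-cm^2}),$$
which is negative for all large $m$. ∎

## 5. Regions without holes

One may want a method that tolerates a departure $a$ to tolerate every milder departure $ta$, $0\le t\le1$, as well. One may also want a guaranteed saving. For a set $\mathcal A$, define
$$g(\mathcal A)=\sup_{\widehat a}\ \inf_{a\in\mathcal A,\ |u|=1}\{1-R_u(a)\},$$
where the supremum is over single fits. The circumradius of $\mathcal A$ is the radius of the smallest ball containing it.

**Theorem 4.** *Let $q\ge1$.*

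*(i) Let $\mathcal A$ be closed and star-shaped about the origin. It lies in the tolerance region of some single fit if and only if the directions of the rays from the origin that it contains lie in one open half-space $\{u:u^\top x>0\}$.*

*(ii) If $\mathcal A$ is compact and convex with circumradius $r>0$, then*
$$\frac1{1+r^2}\le g(\mathcal A)\le\frac{\pi^2}{r^2}.$$
*For fixed $q$, $r^2g(\mathcal A)\to\pi^2$ as $r\to\infty$, uniformly over such sets.*

For an interval, the constant $\pi^2$ is that of Levit (1980) and Bickel (1981). The new point is that, when all estimands count, the shape enters to first order only through the circumradius. The proof applies the differential inequality method of Hodges and Lehmann (1951) along several rays with a common starting point.

**Proof:** Write $\widehat a(z)=z+\psi(z)$ and $b(a)={\rm E}_a\psi$.

(i) Suppose that the ray in direction $u$ is tolerated, and put $\beta(t)=u^\top b(tu)$. By (2.1), $2\beta'<-\beta^2$ for $t>0$. If $\beta(0)\le0$, then $\beta<0$ and $(1/\beta)'>\frac12$ for all $t>0$, which is impossible. So $u^\top b(0)>0$ for every such $u$. This proves necessity.

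Conversely, the set of ray directions is compact. If it lies in an open half-space, there are linearly independent unit vectors $w_1,\dots,w_q$ that have positive inner product with all of its members. Each $w_i^\top a$ is bounded below on $\mathcal A$. Otherwise a limit of directions $a_n/|a_n|$ would be a ray direction $u$ with $w_i^\top u\le0$. For $\psi(z)=\varepsilon\sum_iw_ie^{-w_i^\top z}$, (2.1) gives
$$R_u(a)-1\le\sum_i(u^\top w_i)^2\bigl\{-2\varepsilon e^{1/2-w_i^\top a}+q\varepsilon^2e^{2-2w_i^\top a}\bigr\}.$$
This is negative throughout $\mathcal A$ when $\varepsilon$ is small.

(ii) Translate the centre of the smallest enclosing ball to the origin. The linear rule $r^2z/(1+r^2)$ has $R_u\le r^2/(1+r^2)$ on that ball, which gives the lower bound.

The centre is a convex combination of points of $\mathcal A$ on the bounding sphere, and so belongs to $\mathcal A$. Given a fit with uniform saving $g>0$, one of these points $ru$ therefore has $u^\top b(0)\le0$. Along the segment from $0$ to $ru$, the function $\beta(t)=u^\top b(tu)$ satisfies $2\beta'+\beta^2\le-g$. Equivalently,
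$$\frac d{dt}\arctan(\beta/\sqrt g)\le-\tfrac12\sqrt g .$$
The arctangent starts at or below zero and stays above $-\pi/2$. Hence $r\sqrt g\le\pi$.

For the limit, fix $0<\kappa<\pi$. Take a smooth compactly supported vector field $F$ that equals $-\kappa\tan(\kappa|x|/2)\,x/|x|$ on the closed unit ball. There the matrix $M=\nabla F+\nabla F^\top+FF^\top$ has radial eigenvalue $-\kappa^2$ and tangential eigenvalues $-2\kappa\tan(\kappa|x|/2)/|x|\le-\kappa^2$. With $\psi(z)=r^{-1}F(z/r)$, (2.1) gives
$$r^2\{R_u(a)-1\}={\rm E}_a\,u^\top M(Z/r)\,u .$$
Since $M$ is Lipschitz, this is at most $-\kappa^2+O(1/r)$, uniformly in $|a|\le r$ and $u$. Let $r\to\infty$ and then $\kappa\to\pi$. ∎

## 6. Discussion

*6A. Averaging is not enough.* For $q=1$, Hjort's compromise estimators give weight $c(z)$ to the wide estimator, so that $\psi(z)=\{c(z)-1\}z$. A bounded exceptional set requires weights outside $[0,1]$. Indeed, the ray argument of Section 5 then gives $b(a)>0$ for all large $a$. If $0\le c\le1$, this forces $\psi=0$ almost everywhere on $(0,\infty)$, since otherwise $e^{a^2/2}b(a)\to-\infty$. The same holds on $(-\infty,0)$, leaving only the wide estimator itself.

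*6B. The size of a region says little about the size of the gain.* Theorems 1–3 produce very large tolerance regions. Theorem 1(i) shows that the gain in direction $u$ is exponentially small along any line parallel to $u$ whose exceptional part is short. Theorem 3 shows that an arbitrarily small perturbation can change a tolerance region drastically. For ranking methods, a guaranteed saving as in Theorem 4(ii) is more informative.

*6C. What is not settled.* The powers of $h$ in the two halves of Theorem 1 do not match. We do not know whether a single fit needs any logarithmic factor beyond (4.1). The results are exact in the normal experiment. For general parametric models they describe limit distributions at each fixed $\delta$, and no uniformity over unbounded $\delta$ at finite $n$ is claimed.

## 7. Examples

**Example A.** Here $Q=6/\pi^2$, so $\gamma-1\approx0.78\,a/\sqrt n$. By Theorem 1, the losses can be confined, in the limit, to an interval of $\gamma$ values of length about $0.78\,h/\sqrt n$, for any $h\le1$. The best saving $1-R(0)$ under exponentiality is then $e^{-4\pi^2/h^2}$, up to powers of $h$.

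**Example B.** Here $q=2$, and the answer is no: by Theorem 2, every procedure has an exceptional set of infinite area. A focused procedure can make the area within radius $r$ as small as $O(\log r)$. Akaike's choice between the narrow and the wide model corresponds to $\widehat a_0(z)=z\,1\{|z|^2>4\}$. By Theorem 3, an arbitrarily small uniform perturbation of this rule has exceptional area $O(\log^4r)$.

**Example C.** The suspected departures form three rays at angles of $120^\circ$ in the plane. Their directions sum to zero, so by Theorem 4(i) no single fit tolerates them, although their union contains no line.

A focused procedure does tolerate them. Given $u$, choose $s=\pm1$ so that $-su$ is not one of the three directions, and let $P$ project onto $u^\perp$. Put $\psi_u(z)=\varepsilon s\exp(-su^\top z-|Pz|^2)$. Then
$$R_u(a)-1=-c\,\varepsilon\,e^{-su^\top a-|Pa|^2/3}\bigl\{1-C\varepsilon\,e^{-su^\top a-|Pa|^2/15}\bigr\}.$$
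The last exponent is bounded above on the three rays. So $R_u<1$ on all of them once $\varepsilon=\varepsilon(u)$ is small. Each contrast can thus be improved under every suspected departure, but no single set of fitted means improves them all.
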